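# A SHORT PROOF OF THE LIMIT THEOREM FOR THE BARRY–HARTIGAN TEST OF CONSTANT MEAN

Claude

*Autonomous unpublished manuscript*

Barry and Hartigan test whether a regression function is constant by means of a likelihood ratio statistic $B_n$, the alternative being a constant plus a Brownian motion of unknown scale. For equally spaced design points and i.i.d. normal errors, they found the limiting null distribution of $B_n$. Their theorem is proved here under the same assumptions, with the likelihood maximized over the whole parameter range. The only probabilistic limit theorem needed is the strong law of large numbers. After a rescaling of the variances, summation by parts gives one inequality which excludes all large values of the parameter at once.

## 1. Introduction and summary

Consider the model
$$y_i=F(x_i)+e_i,\qquad i=1,\dots,n+1,$$
in which the points $x_i\in[0,1]$ are a distance $1/(n+1)$ apart and the errors are independent normals with mean zero and unknown variance $v>0$. Barry and Hartigan (1990) compare the hypothesis $F=\mu$ with the hypothesis that $F-\mu$ is a Brownian motion. They show that, when $F$ is constant, their likelihood ratio statistic $B_n$ converges in distribution to $\max_{K\ge0}M(K)$, where
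$$M(K)=\sum_{r=1}^\infty\frac{K}{K+\pi^2r^2}Z_r^2-\log\frac{\sinh\sqrt K}{\sqrt K},\qquad M(0)=0, \tag{1}$$
and the $Z_r$ are independent standard normals. The parameter $K$ is a rescaled ratio of the two variances.

The difficulty is to show that large values of $K$ do not contribute to $B_n$. Barry and Hartigan treat $K>5n^2$ by a separate argument and cut the remaining range into unit intervals. On each interval they control the sign of the likelihood derivative by a quadratic form, estimate its coefficients through integrals, and apply an eighth moment inequality of Whittle (1960). A second moment argument of this kind deals with $M$.

The differences of the $y_i$ form a first order moving average, with a unit root when $F$ is constant, so the same problem occurs in time series. Sargan and Bhargava (1983) locate a local maximum of the likelihood near the unit root. Davis and Dunsmuir (1996) obtain limit laws for the estimator, including under local alternatives, and Davis, Chen and Dunsmuir (1995) apply them to testing. Davis and Song (2011) obtain convergence of the likelihood on compact sets without diagonalizing, and their Remark 3.2 notes that the global maximum requires further argument. Crainiceanu and Ruppert (2004) give spectral representations for mixed models with one variance component.

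The proof below compares both terms of the log likelihood ratio with one quantity $D_n$, an effective number of degrees of freedom. Roughly, the determinant costs at least $2D_n$, while the improvement in fit earns at most $(2\log2)D_n$. Since $\log 2<1$, the log likelihood ratio is negative once $D_n$ is large. No derivative of the likelihood, discretization of $K$, integral approximation or moment inequality is needed, and the bound passes directly to $M$.

The diagonal form of the likelihood and the plan of reducing to bounded $K$ are due to Barry and Hartigan. The rescaling which defines $D_n$ transfers white noise from the signal to the error, as in the canonical decomposition of Hillmer and Tiao (1982). Control of monotone weighted sums through partial sums is a familiar device in smoothing; see Speckman (1985) and Li (1986). What this paper adds is the determinant inequality of Lemma 1 and its use, with these devices, to obtain the bound (9).

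Section 2 puts the statistic in the required form. Section 3 proves four theorems, numbered to match those of Barry and Hartigan, of which the last is the limit theorem. On the probability space they use, the convergence is shown to be almost sure.

NOTE. A sum written without limits extends over all $r\ge1$. We put $N=n+1$ and $\theta_r=\pi r/(2N)$.

## 2. The statistic and its rescaled form

Under the alternative, $F-\mu$ is a Brownian motion with covariance $v_1\min(x,x')$, independent of the errors. Put $K=Nv_1/v$, so that the null hypothesis is $K=0$. The test uses the likelihood of the differences $w_i=y_{i+1}-y_i$, $1\le i\le n$. The vector $w$ is normal with mean zero and covariance $v(T+KN^{-2}I)$, where $T$ is tridiagonal with $2$ on the diagonal and $-1$ next to it.

For $1\le r\le n$, the vector $(\sin 2j\theta_r)_{j=1}^n$ is an eigenvector of $T$ with eigenvalue $4\sin^2\theta_r$. Let $Z_r$ be the coordinate of $w$ along the corresponding unit vector, divided by $2\sin\theta_r$. The $Z_r$ are independent centered normals with variances $vs_r$, where
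$$s_r=1+\frac{K}{4N^2\sin^2\theta_r}.$$
The likelihood is maximized over $v$ at $n^{-1}\sum_{r=1}^nZ_r^2/s_r$. Up to an additive constant, twice the maximized log likelihood is
$$Q_n(K)=-n\log\Big(\sum_{r=1}^n Z_r^2/s_r\Big)-\sum_{r=1}^n\log s_r .$$
The statistic is
$$B_n=\sup_{K\ge0}M_n(K),\qquad\text{where } M_n(K)=Q_n(K)-Q_n(0).$$

Multiplying all the $s_r$ by a common positive factor leaves $Q_n$ unchanged. Since $1/\sin^2\theta=1+\cot^2\theta$, we have $s_r=\{1+K/(4N^2)\}(1+q_r)$, where
$$q_r=q_{nr}(K)=\frac{K\cot^2\theta_r}{4N^2+K}=\frac{K}{\pi^2r^2}\cdot\frac{(\theta_r\cot\theta_r)^2}{1+K/(4N^2)},\qquad 1\le r\le n. \tag{2}$$
We may therefore replace $s_r$ by $1+q_r$. Set $q_r=0$ for $r>n$, let $S_r=Z_1^2+\dots+Z_r^2$, and define
$$d_r=\frac{q_r}{1+q_r},\qquad D_n=\sum_{r=1}^n d_r,\qquad A_n=\sum_{r=1}^n d_rZ_r^2,\qquad H_n=\sum_{r=1}^n\log(1+q_r).$$
These four quantities are functions of $K$. As $1/(1+q_r)=1-d_r$,
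$$M_n(K)=-n\log(1-A_n/S_n)-H_n. \tag{3}$$

We need three properties of the coefficients.

(a) $q_{nr}(K)$ is nondecreasing in $K$, while $r^2q_{nr}(K)$ is nonincreasing in $r$ and at most $K/\pi^2$.

(b) For fixed $r$, $q_{nr}(K)\to K/(\pi^2r^2)$ as $n\to\infty$, uniformly for bounded $K$.

(c) $D_n\le n/2$ for every $K\ge0$.

Properties (a) and (b) follow from (2), because $\theta\cot\theta$ decreases from $1$ to $0$ on $(0,\pi/2)$. For (c), the inequality $q_r\le\cot^2\theta_r$ gives $d_r\le\cos^2\theta_r$ for $r\le n$, and $\cos^2\theta_r+\cos^2\theta_{N-r}=1$.

## 3. The limit of $B_n$ under constant mean

Suppose now that $F$ is constant. Then $Z_1,\dots,Z_n$ are i.i.d. centered normals, and $M_n$ does not depend on their scale. Following Barry and Hartigan, we take them to be the first $n$ terms of a single sequence of independent standard normals, and use the same sequence in (1). For each $n$ this preserves the law of the process $M_n$. All almost sure statements refer to this construction.

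With probability one, $Z_1\neq0$ and, by the strong law, $S_r/r\to1$. Fix a realization with these properties and choose $C\ge0$ such that
$$S_r\le1.1\,r+C\qquad\text{for all } r\ge1 .$$

Let $a_r$ be a nonincreasing sequence with limit zero, and let $b_r\ge0$. Writing $a_r=\sum_{j\ge r}(a_j-a_{j+1})$ and interchanging sums of nonnegative terms gives the summation by parts formula
$$\sum a_rb_r=\sum(a_r-a_{r+1})(b_1+\dots+b_r). \tag{4}$$
Using it with $b_r=Z_r^2$ and then with $b_r=1$, we obtain
$$\sum a_rZ_r^2\le\sum(a_r-a_{r+1})(1.1\,r+C)=1.1\sum a_r+Ca_1. \tag{5}$$

Let $\hat K_n$ be any measurable choice of maximizer of $M_n$, with $\hat K_n=\infty$ if the supremum is not attained.

**THEOREM 1.** *Almost surely there are finite $K_0$ and $n_0$, depending on the realization, such that*
$$M_n(K)\le-1\qquad\text{for all } K\ge K_0 \text{ and } n\ge n_0. \tag{6}$$
*In particular, $\hat K_n=O_p(1)$.*

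PROOF. Here "for large $n$" always refers to a threshold that does not depend on $K$. By (a), the $d_r$ are nonincreasing in $r$, and they lie in $[0,1]$. So (5) and (c) give
$$A_n\le1.1D_n+C\le0.55\,n+C .$$
Hence $A_n/S_n\le0.6$ for large $n$. By convexity,
$$-\log(1-x)\le\frac{\log2.5}{0.6}\,x\le1.53\,x\qquad\text{for } 0\le x\le0.6 .$$
Since $n/S_n\to1$, it follows that for large $n$ and all $K$,
$$-n\log(1-A_n/S_n)\le1.6A_n\le1.8D_n+2C. \tag{7}$$
The other term of (3) is handled by the next lemma, whose proof follows this one.

**LEMMA 1.** *For all $n\ge1$ and $K\ge0$,*
$$H_n\ge1.9D_n-57. \tag{8}$$

Substituting (7) and (8) in (3), we find that for large $n$,
$$M_n(K)\le2C+57-\tfrac1{10}D_n(K)\qquad\text{for all } K\ge0. \tag{9}$$
Choose an integer $m\ge20(2C+58)$ and put $K_0=2\pi^2m^2$. By (b), $q_{nm}(K_0)\to2$. By (a), therefore, for large $n$ we have $q_{nr}(K)\ge1$ whenever $r\le m$ and $K\ge K_0$. For such $K$ this gives $D_n(K)\ge m/2$, and (9) yields (6).

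Since $M_n$ is continuous and $M_n(0)=0$, (6) shows that $\limsup\hat K_n<\infty$ almost surely. By Fatou's lemma,
$$\limsup_{n\to\infty}P\{\hat K_n>k\}\le P\Big\{\limsup_{n\to\infty}\hat K_n\ge k\Big\}\to0\qquad\text{as } k\to\infty. \qquad\square$$

PROOF OF LEMMA 1. Write $h_r=\log(1+q_r)$. By (a), $q_{r+1}\le q_r\,r^2/(r+1)^2$. The inequality $\log t\ge1-1/t$, with $t=(1+q_r)/(1+q_{r+1})$, therefore gives
$$r(h_r-h_{r+1})\ge r\,\frac{q_r-q_{r+1}}{1+q_r}\ge\frac{r(2r+1)}{(r+1)^2}\,d_r\ge\Big(2-\frac3{r+1}\Big)d_r .$$
The last coefficient is positive for all $r\ge1$ and exceeds $1.9$ for $r>30$. By (4) with $a_r=h_r$ and $b_r=1$,
$$H_n=\sum r(h_r-h_{r+1})\ge1.9\sum_{r>30}d_r\ge1.9(D_n-30). \qquad\square$$

**THEOREM 2.** *Almost surely, $M(K)$ is finite for all $K\ge0$ and, for every $L<\infty$,*
$$\sup_{0\le K\le L}|M_n(K)-M(K)|\to0\qquad\text{as } n\to\infty .$$

PROOF. Taking $a_r=r^{-2}$ in (5) shows that $\sum(Z_r^2+1)/r^2<\infty$. So, with $p_r=K/(\pi^2r^2)$, the series
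$$A(K)=\sum\frac{p_r}{1+p_r}Z_r^2,\qquad H(K)=\sum\log(1+p_r)$$
converge. Euler's product $(\sinh z)/z=\prod_{r\ge1}\{1+z^2/(\pi^2r^2)\}$ shows that $M=A-H$.

The functions $q/(1+q)$ and $\log(1+q)$ have derivatives between $0$ and $1$ for $q\ge0$. Hence
$$\sup_{K\le L}\big(|A_n-A|+|H_n-H|\big)\le\sum(Z_r^2+1)\sup_{K\le L}|q_{nr}-p_r| .$$
The $r$th term on the right tends to zero by (b), and is at most $L(Z_r^2+1)/(\pi^2r^2)$ by (a). The sum tends to zero by dominated convergence.

Finally, (a) gives $0\le A_n(K)\le A(L)$ for $K\le L$. Since $S_n/n\to1$,
$$-n\log(1-A_n/S_n)=(n/S_n)A_n+O(1/n)\to A$$
uniformly on $[0,L]$. The theorem now follows from (3). $\square$

**THEOREM 3.** *Almost surely, $M$ attains its supremum over $[0,\infty)$, and every maximizer $\hat K$ lies in $[0,K_0]$, where $K_0$ is as in Theorem 1.*

PROOF. By Theorem 2, $M$ is a locally uniform limit of continuous functions, so it is continuous. Letting $n\to\infty$ in (6) gives $M(K)\le-1<M(0)$ for $K\ge K_0$. $\square$

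**THEOREM 4.** *Almost surely, and hence in probability, $B_n\to M(\hat K)$. Consequently, for equally spaced observations with constant mean and i.i.d. normal errors, $B_n$ converges in distribution to $\max_{K\ge0}M(K)$, with $M$ given by (1).*

PROOF. For $n\ge n_0$, Theorems 1 and 3 show that $M_n$ and $M$ both attain their suprema in $[0,K_0]$. Thus
$$|B_n-M(\hat K)|\le\sup_{0\le K\le K_0}|M_n(K)-M(K)| .$$
Theorem 2 holds for all $L$ on a single event of probability one, so it applies with $L=K_0$, and the right side tends to zero. The statistic computed from the observations has, for each $n$, the same law as the $B_n$ constructed here, which gives the last assertion. $\square$

## REFERENCES

BARRY, D. and HARTIGAN, J. A. (1990). An omnibus test for departures from constant mean. *Ann. Statist.* **18** 1340–1357.

CRAINICEANU, C. M. and RUPPERT, D. (2004). Likelihood ratio tests in linear mixed models with one variance component. *J. Roy. Statist. Soc. Ser. B* **66** 165–185.

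DAVIS, R. A., CHEN, M. and DUNSMUIR, W. T. M. (1995). Inference for MA(1) processes with a root on or near the unit circle. *Probab. Math. Statist.* **15** 227–242.

DAVIS, R. A. and DUNSMUIR, W. T. M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* **12** 1–29.

DAVIS, R. A. and SONG, L. (2011). Unit roots in moving averages beyond first order. *Ann. Statist.* **39** 3062–3091.

HILLMER, S. C. and TIAO, G. C. (1982). An ARIMA-model-based approach to seasonal adjustment. *J. Amer. Statist. Assoc.* **77** 63–70.

LI, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

SARGAN, J. D. and BHARGAVA, A. (1983). Maximum likelihood estimation of regression models with first order moving average errors when the root lies on the unit circle. *Econometrica* **51** 799–820.

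SPECKMAN, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13** 970–983.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.
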